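\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\bx}{\mathbf x}
\newcommand{\bj}{\mathbf j}
\newcommand{\PP}{\mathcal P}
\newcommand{\Doff}{\Delta_{\rm off}}
\newcommand{\Dlat}{\Delta_{\rm lat}}

\title{\Large\bf Anisotropic functional Laplace deconvolution in real time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a function of time and two spatial variables from its noisy Laplace convolution when the estimate at time $t$ must be delivered by time $t+\tau$. We find the minimax $L^2$-risk over anisotropic Laguerre-Sobolev balls, up to a constant factor, for all latencies $\tau$ at once. The offline rate is attainable if and only if $\tau$ is at least of the order of an explicit critical latency, which depends on the spatial smoothness even when the offline rate does not. It is enough to wait once: after time $\tau$, a rate-optimal estimator runs with no lag. In a range of subcritical latencies we also find the exact asymptotic constant. When the latency is a power of the noise level inside this range, we attain that constant adaptively.

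\vspace{2mm}
{\bf Keywords and phrases}: functional Laplace deconvolution, causal estimation, latency, minimax risk, Pinsker bound

\vspace{2mm}
{\bf AMS Subject Classification}: Primary: 62G05, Secondary: 62G20, 62M20
\end{abstract}

\section{Introduction}

Suppose that an unknown function $f$ is observed through
\begin{equation}\label{model}
Y(t,\bx)=\int_0^t g(t-z)f(z,\bx)\,dz+\eps\,\xi(t,\bx),\qquad t\ge0,\quad \bx\in[0,1]^2,
\end{equation}
where $g$ is a known kernel and $\xi$ is Gaussian white noise. Benhaddou, Pensky and Rajapakshage (2017) proposed this model for Dynamic Contrast Enhanced (DCE) imaging. There, $g$ describes the inflow of a contrast agent, the image $f(0,\cdot)$ shows how much of the agent enters each voxel, and $f(t,\cdot)$ shows how much remains $t$ seconds later. They determined the minimax rate over anisotropic Laguerre-Sobolev balls up to logarithmic factors.

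Equation \eqref{model} is causal: without noise, the images taken up to time $t$ determine $f$ up to time $t$. A Laguerre estimator loses this property, since each of its coefficients involves the whole record. It is natural to ask whether $f(t,\cdot)$ can be displayed while the scan is running, and how long one has to wait in order to match the offline precision. We say that an estimator $\tilde f$ has {\it latency} $\tau\in[0,\infty]$ if, for every $t$, the image $\tilde f(t,\cdot)$ is a function of the observations up to time $t+\tau$. The offline problem is the case $\tau=\infty$.

To our knowledge, this question has not been studied. Abramovich {\it et al.} (2013) pointed out the causality of Laplace convolution, but their estimator uses two-sided kernels and bandwidths selected from all the data. The procedures of Vareschi (2015), Comte {\it et al.} (2017) and Benhaddou (2017) are also offline. Sequential regularization of Volterra equations with deterministic errors is surveyed by Lamm (2000), and No and Weissman (2014) studied the minimax regret of causal filtering for directly observed signals. Closest to our question are Chow {\it et al.} (1997) and Khasminskii and Liptser (2002). They tracked a single smooth curve and its derivatives at the offline pointwise rate outside an initial boundary layer. In the functional model \eqref{model}, the initial period can be much longer than for a single curve, and it can account for asymptotically all of the risk.

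The objective of this paper is to find the minimax risk $R^*(\eps,\tau)$ as a function of the latency. Let $r$ be the degree of ill-posedness, $s_1,s_2$ the spatial smoothness indices, $s=\min(s_1,s_2)$, and $s_3$ the temporal index. If $s_1\ne s_2$ and $s_3\ne2rs$, our result is
\begin{equation}\label{headline}
R^*(\eps,\tau)\asymp \eps^{\frac{2s_3}{s_3+r}}+\tau^{-\frac{4rs-1}{2s+1}}\,\eps^{\frac{4s}{2s+1}},
\qquad \eps^{\frac2{2r+1}}\le\tau\le1,
\end{equation}
and the rate does not change as $\tau$ moves beyond either end of this interval. In the remaining cases we find the exact logarithmic factors. The second term has a simple origin. By a small time $t$, the image $f(0,\cdot)$ has been seen with noise variance of order $\eps^2t^{-2r-1}$, so its fine spatial details become visible only gradually.

Consequently, the offline rate requires a non-vanishing latency if $s_3>2rs$, a logarithmically small one if $s_3=2rs$, and a polynomially small one if $s_3<2rs$. Our rate-optimal estimator uses only the data up to time $\max(t,\tau)$, so the latency is needed only at the start. We also obtain an exact asymptotic formula for the risk when the second term in \eqref{headline} dominates, $\tau\to0$ and $\tau^{2r+1}/\eps^2\to\infty$. As a by-product, the case $\tau=\infty$ closes the logarithmic gaps in the bounds of Benhaddou {\it et al.} (2017).

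Several of our tools are classical. We invert the convolution by the Paley-Wiener theorem, as Abramovich {\it et al.} (2013) do. Thresholding the differences of kernel estimators is a relative of the method of Lepski {\it et al.} (1997). The exact constant rests on the Gaussian prior argument of Pinsker (1980) and on blockwise shrinkage (Efromovich and Pinsker (1984), Donoho and Johnstone (1995)). We work only in the white noise model and report no numerical experiments.

Section~2 constructs the estimators. Section~3 states the lower bounds, and Section~4 gives the matching upper bounds and the critical latency. Section~5 contains the proofs, and Section~6 collects the classical facts on which they rely.

\section{Estimation Algorithm.}

We write $\|\cdot\|$ for the $L^2$-norm, $\|u\|_I$ for the $L^2$-norm on an interval $I$, $|\cdot|$ for the Euclidean norm, and $*$ for Laplace convolution. The symbols $\vee$ and $\wedge$ denote the maximum and the minimum. Positive constants $c$ and $C$, and those implied by $\asymp$, may depend on $g$, on the ball defined in Section~3 and on the kernel $\mathcal K$ below. They never depend on $\eps$, $\tau$ or $f$. Throughout, $\eps$ is smaller than such a constant.

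Let $\Psi_\om$, $\om\in\Om$, be an orthonormal basis of $L^2([0,1]^2)$ formed by products of periodized wavelets, where the constant function is counted in level zero. The indices with resolution levels $\bj=(j_1,j_2)$ form a block $\Om_\bj$ of size $n_\bj=2^{(j_1\vee1)+(j_2\vee1)}$. Writing $f(t,\bx)=\sum_\om f_\om(t)\Psi_\om(\bx)$ turns \eqref{model} into
\[
dY_\om(t)=(g*f_\om)(t)\,dt+\eps\,dW_\om(t),\qquad\om\in\Om,
\]
with independent Wiener processes $W_\om$. We use the assumptions of Benhaddou {\it et al.} (2017).

\medskip\noindent
{\bf Assumption A1.} For an integer $r\ge1$, the kernel is $r$ times differentiable, $g$ and $g^{(r)}$ are integrable, $g^{(j)}(0)=0$ for $j<r-1$, and $g^{(r-1)}(0)=B_r\ne0$.

\medskip\noindent
{\bf Assumption A2.} The Laplace transform $G$ of $g$ satisfies $G(p)\ne0$ whenever ${\rm Re}\,p\ge0$.

\medskip
Under these assumptions, local averages of $f_\om$ can be estimated without looking ahead.

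\begin{lemma}\label{lem:inv}
There is a linear map $\psi\mapsto\psi^\dagger$ with the following properties. If $\psi$ is smooth and compactly supported in $(0,T)$, then $\psi^\dagger$ vanishes outside $[0,T]$, $\|\psi^\dagger\|\le C\sum_{j=0}^r\|\psi^{(j)}\|$, and $\langle g*u,\psi^\dagger\rangle=\langle u,\psi\rangle$ for all $u\in L^2[0,\infty)$.
\end{lemma}

Fix an integer $m$ and a smooth probability density $\varrho$ with compact support in $(0,1)$. Let $\pi_i$ be the orthonormal polynomials for $\varrho$, and put $\mathcal K(x,y)=\varrho(y)\sum_{i<m}\pi_i(x)\pi_i(y)$. Then $\int\mathcal K(x,y)p(y)dy=p(x)$ for polynomials $p$ of degree less than $m$. For $k\ge0$, $h_k=2^{-k}$ and $t'=(t-h_k)\vee0$, define
\[
\psi_{k,t}(z)=\frac1{h_k}\,\mathcal K\Big(\frac{t-t'}{h_k},\frac{z-t'}{h_k}\Big)e^{(z-t)/2},\qquad
Q_ku(t)=\langle u,\psi_{k,t}\rangle .
\]
By Lemma~\ref{lem:inv}, $\widehat Q_{k,\om}(t)=\int\psi_{k,t}^\dagger\,dY_\om$ is unbiased for $Q_kf_\om(t)$ and uses the data up to time $t\vee h_k$. We set it to zero until its window has been observed:
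\[
P_ku(t)=Q_ku(t)\,\II(h_k\le t\vee\tau),\qquad
\widehat P_{k,\om}(t)=\widehat Q_{k,\om}(t)\,\II(h_k\le t\vee\tau).
\]
With $P_{-1}=0$ and $\widehat P_{-1,\om}=0$, introduce the details $d_{k,\om}=(P_k-P_{k-1})f_\om$ and their Gaussian unbiased estimators $\widehat d_{k,\om}=\widehat P_{k,\om}-\widehat P_{k-1,\om}$. Lemma~\ref{lem:inv} provides a constant $C_g$, depending only on $g$ and $\mathcal K$, such that
\begin{equation}\label{var}
{\rm Var}\,\widehat d_{k,\om}(t)\le C_g^2\,\eps^2h_k^{-2r-1}.
\end{equation}
We select the details either by a linear rule (L) or by a thresholding rule (T):
\[
{\rm(L)}\ \ \tilde d_{k,\om}(t)=\widehat d_{k,\om}(t)\,\II(t<t_{k,\om}),\qquad
{\rm(T)}\ \ \tilde d_{k,\om}(t)=\widehat d_{k,\om}(t)\,\II\big(|\widehat d_{k,\om}(t)|>2\lambda_k\big).
\]
Let $\Om(\eps)$ be the union of the blocks with $2^{j_1+j_2}\le\eps^{-2}$, and let $\bar k$ be the least $k$ with $h_k\le\eps^2$. Our first estimator is
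\begin{equation}\label{fhat}
\widehat f^{\,\tau}(t,\bx)=\II(t\le\eps^{-2})\sum_{\om\in\Om(\eps)}\ \sum_{k=0}^{\bar k}\tilde d_{k,\om}(t)\,\Psi_\om(\bx).
\end{equation}
Its value at time $t$ depends only on the data up to time $t\vee\tau$.

To obtain the exact constant for small $\tau\ge\eps^2$, we modify the estimator on $[0,H)$, where $H=\tau\log^2(1/\tau)$. Put
\[
\Gamma(t)=\int_0^tg,\qquad J_0(t)=\eps^{-2}\int_0^t\Gamma^2,\qquad
Z_\om(t)=\frac{1}{\eps^2J_0(t+\tau)}\int_0^{t+\tau}\Gamma\,dY_\om .
\]
The statistic $Z_\om(t)$ has variance $1/J_0(t+\tau)$. It would be the maximum likelihood estimator of $f_\om$ if that function were constant. For $\om\in\Om_\bj$, its James-Stein version is
\[
Z^{\rm JS}_\om(t)=\bigg(1-\frac{n_\bj-2}{J_0(t+\tau)\sum_{\om'\in\Om_\bj}Z^2_{\om'}(t)}\bigg)Z_\om(t)\ \II\big(2^{j_1+j_2}\le J_0(t+\tau)\big).
\]
Let $k_\tau$ be the least $k$ with $h_k\le\tau$, and let $\widehat e_\om=\widehat Q_{k_\tau,\om}-Z_\om$. Since $\Gamma(t)\sim B_rt^r/r!$ as $t\to0$, we may choose $C_g$ so that $\widehat e_\om(t)$, $t<H$, also satisfies \eqref{var} with $k=k_\tau$. Let $\tilde e_\om(t)=\widehat e_\om(t)\II(t<t_\om)$ under rule (L), and $\tilde e_\om=\widehat e_\om\II(|\widehat e_\om|>2\lambda_{k_\tau})$ under rule (T). Our second estimator is
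\begin{equation}\label{fcheck}
\check f^{\,\tau}(t,\bx)=
\begin{cases}
\displaystyle\sum_{\om\in\Om(\eps)}\Big[Z^{\rm JS}_\om(t)+\tilde e_\om(t)+\sum_{k=k_\tau+1}^{\bar k}\tilde d_{k,\om}(t)\Big]\Psi_\om(\bx),& t<H,\\[3mm]
\widehat f^{\,H}(t,\bx),& t\ge H,
\end{cases}
\end{equation}
where the details $\tilde d_{k,\om}$ are those of $\widehat f^{\,1}$. Only windows of length at most $\tau$ enter these details, so $\check f^{\,\tau}$ has latency $\tau$. The parameters $t_{k,\om}$, $t_\om$ and $\lambda_k$ are specified in Section~4.

\section{Minimax lower bounds for the risk.}

Let $\ph_l$, $l\ge0$, be the Laguerre functions (see Section~6). Put
\[
w_l=(l\vee1)^{s_3}e^{\gamma l^\beta},\qquad \|u\|_w^2=\sum_{l\ge0}w_l^2\langle u,\ph_l\rangle^2,\qquad
a_\om=2^{j_1s_1+j_2s_2}\quad(\om\in\Om_\bj).
\]
The Laguerre-Sobolev ball of radius $A$ is $\mathcal B=\{f:\sum_\om a_\om^2\|f_\om\|_w^2\le A^2\}$. We assume throughout that $s=s_1\wedge s_2\ge1/2$, and that either $\gamma=0$ and $s_3>1/2$, or $\gamma,\beta>0$ and $s_3\ge0$. Then
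\[
\Lambda=\sum_{l\ge0}w_l^{-2}<\infty .
\]
Benhaddou {\it et al.} (2017) also allow the endpoint $\gamma=0$, $s_3=1/2$. We exclude it because the image $f(0,\cdot)$ need not be defined there. The maximal and the minimax risks are
\[
R_\eps(\tilde f)=\sup_{f\in\mathcal B}\EE\|\tilde f-f\|^2,\qquad
R^*(\eps,\tau)=\inf\{R_\eps(\tilde f):\ \tilde f\mbox{ has latency }\tau\}.
\]

Let $\sigma=s_3$ if $\gamma=0$, and $\sigma=2rs+1$ if $\gamma>0$. In both cases $w_l\ge c\,(l\vee1)^\sigma$. Let $s^*$ be the smallest of the three numbers $s_1$, $s_2$, $\sigma/(2r)$, let $\kappa^*+1$ be how many of them equal $s^*$, and let $\kappa=\II(s_1=s_2)$. Define
\[
\Doff(\eps)=\big[\eps^2\log^{\kappa^*}(1/\eps)\big]^{\frac{2s^*}{2s^*+1}},\qquad
\Phi(y)=\big[y\log^\kappa(e/y)\big]^{\frac{2s}{2s+1}},\quad0<y\le1 .
\]
The latency enters the risk through
\begin{equation}\label{dlat}
\Dlat(\eps,\tau)=\bar\tau\,\Phi(\zeta),\qquad\mbox{where}\quad
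\bar\tau=(\tau\wedge1)\vee\eps^{\frac2{2r+1}},\quad\zeta=\eps^2\bar\tau^{-2r-1}.
\end{equation}
Put $\Delta(\eps,\tau)=\Doff(\eps)+\Dlat(\eps,\tau)$. For $\tau\ge1$ we have $\Dlat(\eps,\tau)=\Phi(\eps^2)\le C\Doff(\eps)$.

The exact constant concerns latencies $\tau=\tau(\eps)$ for which
\begin{equation}\label{range}
\tau\to0\quad\mbox{and}\quad\tau^{2r+1}/\eps^2\to\infty\qquad\mbox{as }\eps\to0.
\end{equation}
It is given by
\begin{equation}\label{pinsker}
\PP(\eps,\tau)=\sup_v\sum_\om\int_\tau^\infty\frac{v_\om\,dt}{1+v_\om J(t)},\qquad
J(t)=\frac{B_r^2\,t^{2r+1}}{(2r+1)(r!)^2\,\eps^2},
\end{equation}
where the supremum is over all {\it admissible} $v$, that is, $v_\om\ge0$ and $\sum_\om a_\om^2v_\om\le\Lambda A^2$. This is a time-integrated version of Pinsker's bound in which one sequence $v$ serves all times. The temporal smoothness enters only through $\Lambda$, and the kernel only through $r$ and $B_r$.

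\begin{theorem}\label{th:low}
Let Assumption A1 hold.

(i) For all $\tau\in[0,\infty]$, one has $R^*(\eps,\tau)\ge c\,\Delta(\eps,\tau)$.

(ii) Under \eqref{range}, $\PP(\eps,\tau)\asymp\Dlat(\eps,\tau)$ and $R^*(\eps,\tau)\ge(1-o(1))\,\PP(\eps,\tau)$.
\end{theorem}

Causality alone does not make these bounds attainable. Engineers know that a filter with unstable zeros cannot be stably inverted without delay (see, e.g., Hassibi {\it et al.} (2006)). In our setting, one such zero rules out every polynomial rate at bounded latency, so Assumption A2 cannot be dropped in Section~4.

\begin{proposition}\label{prop}
Let $\gamma=0$, let $g$ be integrable, and let $G(p_0)=0$ with $b={\rm Re}\,p_0>0$. Then $R^*(\eps,\tau)\ge c\,e^{-2b\tau}[\tau+\log(1/\eps)]^{-2s_3}$ for all finite $\tau$.
\end{proposition}

\section{Upper bounds for the risk.}

The upper bounds rest on a translation of Laguerre smoothness into approximation properties that are local in time. Fix $\eta$ with $0<\eta<1\wedge(\sigma-1/2)$.

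\begin{lemma}\label{lem:app}
Let $m>2\sigma$ and $\|u\|_w\le1$. Then, for all $k\ge0$ and $t>0$,
\begin{gather}
\|u-Q_ku\|\le Ch_k^\sigma,\qquad\|u-Q_ku\|_{[t,\infty)}\le C(h_k^2/t)^\sigma,\qquad\|u\|_{[t,\infty)}\le Ct^{-\sigma},\label{app1}\\
\sup|u|\le\Lambda^{1/2},\qquad|u(t)-u(0)|\le Ct^\eta.\label{app2}
\end{gather}
\end{lemma}

Thus short windows are needed only at early times. For rule (L), put
\[
\rho^2=\Delta(\eps,\tau),\qquad\delta_\om=a_\om\rho,\qquad L_\om=\delta_\om^{-1/\sigma}.
\]
If $\delta_\om\le1$, let $k_\om$ be the least $k$ with $h_k\le L_\om^{-1}\wedge(\tau\vee\delta_\om^2)$. Choose
\begin{equation}\label{tk}
t_{k,\om}=\begin{cases}h_k\big[2\vee(L_\om h_k)^{3/2}\big],&\mbox{if }\delta_\om\le1\mbox{ and }k\le k_\om,\\0,&\mbox{otherwise,}\end{cases}
\end{equation}
and $t_\om=H\,\II\big(a_\om^2\Phi(\zeta)\le H^\eta\big)$. For rule (T), choose
\[
\lambda_k=C_g\,\nu\,\eps\sqrt{\log(1/\eps)}\ h_k^{-r-1/2},\qquad\nu^2=16r+28 .
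\]
Rule (T) uses none of $s_1,s_2,s_3,\gamma,\beta,A$. To treat the two rules together, let $\eps_*=\eps$ for (L) and $\eps_*=\eps\sqrt{\log(1/\eps)}$ for (T).

\begin{theorem}\label{th:up}
Let Assumptions A1 and A2 hold, and let $m>2\sigma$. Then the estimator \eqref{fhat} satisfies $R_\eps(\widehat f^{\,\tau})\le C\Delta(\eps_*,\tau)$ for all $\tau\in[0,\infty]$. Consequently, uniformly in $\tau$,
\[
R^*(\eps,\tau)\asymp\Doff(\eps)+\Dlat(\eps,\tau).
\]
\end{theorem}

With $\tau=1$ and $\mu=2s^*/(2s^*+1)$, the adaptive rule (T) has risk at most $C\eps^{2\mu}[\log(1/\eps)]^{\mu+\mu\kappa^*}$. The offline bound of Benhaddou {\it et al.} (2017) has the logarithmic exponent $\mu+\kappa^*$, which is never smaller.

Now put $\alpha^*=\dfrac{(4rs-2\sigma)\vee0}{(4rs-1)(\sigma+r)}$. Since $\sigma>1/2$, we have $\alpha^*<2/(2r+1)$. Define the critical latency by
\[
\tau^*=\begin{cases}
1,&\mbox{if }\gamma>0\mbox{ or }s_3>2rs,\\
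[\log(1/\eps)]^{-\frac{2s}{4rs-1}},&\mbox{if }\gamma=0\mbox{ and }s_3=2rs,\\
\eps^{\alpha^*}[\log(1/\eps)]^{\frac{2s\kappa}{4rs-1}},&\mbox{if }\gamma=0\mbox{ and }s_3<2rs.
\end{cases}
\]

\begin{corollary}\label{cor}
Under Assumptions A1 and A2, the ratio $R^*(\eps,\tau)/R^*(\eps,\infty)$ stays bounded as $\eps\to0$ if and only if $\tau^*=O(\tau)$. At zero latency, $R^*(\eps,0)\asymp\eps^{2/(2r+1)}$ on every ball $\mathcal B$.
\end{corollary}

For a single curve, the same proofs apply with one index $\om$ and $\Phi(y)=y$. When $\gamma=0$, they give the critical latency $\eps^{1/(s_3+r)}$. As an example, take $r=s_1=s_3=1$ and $s_2=2$. A single curve and the whole image then have the same offline rate $\eps$, but the curve requires latency $\eps^{1/2}$ and the image requires $\eps^{1/3}$.

\begin{theorem}\label{th:sharp}
Let the conditions of Theorem~\ref{th:up} and \eqref{range} hold. For rule (T), assume also that $\log(1/\eps)=O(\log(1/\tau))$. Then the estimator \eqref{fcheck} satisfies
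\begin{equation}\label{sharp}
\sqrt{R_\eps(\check f^{\,\tau})}\le(1+o(1))\sqrt{\PP(\eps,\tau)}+C\sqrt{\Doff(\eps_*)}.
\end{equation}
In particular:

(i) If $\tau=o(\tau^*)$, then $R^*(\eps,\tau)=(1+o(1))\,\PP(\eps,\tau)$.

(ii) If $\tau=\eps^\alpha$ with $\alpha^*<\alpha<2/(2r+1)$, then the adaptive rule (T) gives $R_\eps(\check f^{\,\tau})=(1+o(1))\,R^*(\eps,\tau)$.
\end{theorem}

For latencies outside the range of part (i), we obtain the rate but not the constant.

\section{Proofs.}

\subsection{Proof of the lower bounds for the risk.}

We begin with some counting. Let
\[
N(x)=\#\{\om:a_\om\le x\},\qquad V(\rho)=\sum_{a_\om\rho\le1}(a_\om\rho)^{-2r/\sigma},\qquad x_y=\Phi(y)^{-1/2}\ge1 .
\]

\begin{lemma}\label{lem:count}
For $\theta,y\in(0,1]$ and $x\ge1$,
\begin{gather}
\theta\,\Phi(y)\le\Phi(\theta y)\le C\theta^{4/9}\Phi(y),\label{phi}\\
yN(x_y)\asymp\Phi(y),\qquad N(\theta x)\le C\theta^{1/s}N(x),\qquad\sum_\om\Big(1\vee\frac{a_\om}x\Big)^{-4r}\le CN(x).\label{count}
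\end{gather}
Moreover, $V$ is non-increasing, and $\eps^2V(\rho)\asymp\rho^2$ when $\rho^2=\Doff(\eps)$.
\end{lemma}

\noindent{\bf The proof of Lemma~\ref{lem:count}.}
Inequalities \eqref{phi} follow from $1/2\le2s/(2s+1)<1$ and $\log(e/y)\le\log(e/(\theta y))\le\log(e/\theta)\log(e/y)$. Suppose that $s_1\le s_2$. Summing first over $j_1$ gives
\[
N(x)\asymp x^{1/s}\sum_{j_2:\,2^{j_2s_2}\le x}2^{-j_2(s_2/s_1-1)}\asymp x^{1/s}\log^\kappa(ex).
\]
This yields the first two relations in \eqref{count}. The sum in the third is at most $C\sum_{i\ge0}2^{-4ri}N(2^ix)$, and $1/s<4r$.

If $\sigma/(2r)>s$, a similar dyadic summation gives $V(\rho)\asymp N(1/\rho)$. Otherwise, write
\[
V(\rho)\asymp\rho^{-2r/\sigma}\sum_{j_1s_1+j_2s_2\le\log_2(1/\rho)}2^{j_1(1-2rs_1/\sigma)+j_2(1-2rs_2/\sigma)}.
\]
Here both coefficients in the exponent are non-positive, and exactly $\kappa^*$ of them vanish. In either case $V(\rho)\asymp\rho^{-1/s^*}\log^{\kappa^*}(e/\rho)$ for $\rho\le1$, which proves the last claim. \hfill$\Box$

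\medskip
The next statement is a form of Assouad's lemma.

\begin{lemma}\label{lem:cube}
Let $T\in(0,\infty]$. Suppose that finitely many functions $u_\om$ satisfy $\sum a_\om^2\|u_\om\|_w^2\le C_1$ and $\|g*u_\om\|_{[0,T+\tau)}\le C_1\eps$. Then $R^*(\eps,\tau)\ge c_1\sum\|u_\om\|^2_{[0,T)}$, where $c_1>0$ depends only on $C_1$ and $A$.
\end{lemma}

\noindent{\bf The proof of Lemma~\ref{lem:cube}.}
Take $f_\om=c_0\vartheta_\om u_\om$ with independent uniform signs $\vartheta_\om$, where $c_0$ is so small that $f\in\mathcal B$ and $c_0C_1\le1$. The data up to time $T+\tau$ carry the same information about $\vartheta_\om$ as one normal observation with unit variance and mean $b_\om\vartheta_\om$, where $0\le b_\om\le1$. The Bayes quadratic risk for $\vartheta_\om$ is therefore at least an absolute constant $c_2>0$. For $t<T$, any estimator of $f_\om(t)$ with latency $\tau$ thus has Bayes risk at least $c_2c_0^2u_\om^2(t)$. Integrate over $t$ and sum over $\om$. \hfill$\Box$

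\medskip\noindent{\bf The proof of Theorem~\ref{th:low}(i).}
Let $\rho^2=\Doff(\eps)$, and suppose first that $\gamma=0$. Fix a smooth function $\phi$ that is supported in $[1/2,3]$ and positive on $[1,2]$. For $L\ge1$ put $u^L=L^{-1/2}\sum_l\phi(l/L)\ph_l$. Then $\|u^L\|\asymp1$ and $\|u^L\|_w\le CL^{s_3}$.

By \eqref{gfacts} and Plancherel's identity, $\|g*u\|\le C\|\ph_0^{*r}*u\|$, since $\ph_0$ has Laplace transform $(p+1/2)^{-1}$. By \eqref{lag2}, convolution with $\ph_0$ replaces the Laguerre coefficients by their first differences. Hence $\|g*u^L\|\le CL^{-r}$. For $a_\om\rho\le1$, take $u_\om=\eps L^ru^L$ with $L=(a_\om\rho)^{-1/s_3}$. Then
\[
\sum a_\om^2\|u_\om\|_w^2\le C\rho^{-2}\eps^2V(\rho)\le C,\qquad\sum\|u_\om\|^2\asymp\eps^2V(\rho)\asymp\Doff(\eps).
\]
Lemma~\ref{lem:cube} with $T=\infty$ gives $R^*(\eps,\tau)\ge c\Doff(\eps)$. If $\gamma>0$, then $V(\rho)\asymp N(1/\rho)$, and the same argument works with $u_\om=\eps\ph_0$.

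It remains to prove that $R^*\ge c\Dlat$ for $\tau\le1$. Take $T=\bar\tau$, and $u_\om=\sqrt\zeta\,\ph_0$ for $a_\om\le x_\zeta$. By \eqref{count} and \eqref{gfacts},
\[
\sum a_\om^2\|u_\om\|_w^2\le x_\zeta^2\,\zeta N(x_\zeta)\le C,\qquad\|g*u_\om\|^2_{[0,2\bar\tau)}\le C\zeta\bar\tau^{2r+1}=C\eps^2 .
\]
Lemma~\ref{lem:cube} yields $R^*(\eps,\tau)\ge c\,\bar\tau\zeta N(x_\zeta)\asymp\Dlat(\eps,\tau)$. \hfill$\Box$

\medskip\noindent{\bf The proof of Theorem~\ref{th:low}(ii).}
Now $\bar\tau=\tau$, $\zeta\to0$ and $\Dlat=\tau\Phi(\zeta)$. Let $v$ be admissible, $t\ge\tau$ and $y=\zeta(\tau/t)^{2r+1}$, so that $y\asymp1/J(t)$. Lemma~\ref{lem:count} gives
\begin{equation}\label{pt}
\sum_\om\frac{v_\om}{1+v_\om J(t)}\le\frac{N(x_y)}{J(t)}+\frac{\Lambda A^2}{x_y^2}\le C\Phi(y)\le C(\tau/t)^{4/3}\Phi(\zeta).
\end{equation}
Hence $\PP\le C\Dlat$. Taking $v_\om=c\,\zeta\,\II(a_\om\le x_\zeta)$ and integrating over $[\tau,2\tau]$ gives $\PP\ge c\Dlat$.

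Fix $M\ge2$ and an admissible $v$ whose value in \eqref{pinsker} is at least $(1-1/M)\PP$. By concavity, we may assume that $v$ is constant on every block. Let $\Om'=\{\om:x_\zeta/M<a_\om\le Mx_\zeta\}$. By \eqref{pt}, the times $t>M\tau$ contribute at most $CM^{-1/3}\Dlat$ to \eqref{pinsker}. The indices with $a_\om\le x_\zeta/M$ contribute at most $N(x_\zeta/M)\int_\tau^\infty dt/J(t)\le CM^{-1/s}\Dlat$. On $[\tau,M\tau]$, the indices with $a_\om>Mx_\zeta$ contribute at most $M\tau\Lambda A^2/(Mx_\zeta)^2\le C\Dlat/M$. Therefore
\begin{equation}\label{band}
\sum_{\om\in\Om'}\int_\tau^{M\tau}\frac{v_\om\,dt}{1+v_\om J(t)}\ge\big(1-CM^{-1/3}-CM^{-1/s}\big)\PP .
\end{equation}

The function $u_*=\Lambda^{-1}\sum_lw_l^{-2}\ph_l$ is continuous, with $u_*(0)=1$ and $\|u_*\|_w^2=1/\Lambda$. Thus $f=\sum_{\om\in\Om'}b_\om u_*\Psi_\om$ lies in $\mathcal B$ exactly when the vector $b$ lies in the ellipsoid $\mathcal E=\{\sum a_\om^2b_\om^2\le\Lambda A^2\}$. Let the $b_\om$ be independent centered normal variables with variances $(1-1/M)v_\om$. On a block $\Om_\bj\subset\Om'$ we have $a_\om^2v_\om\le\Lambda A^2/n_\bj$ and $n_\bj\ge(x_\zeta/M)^{1/(s_1\vee s_2)}\to\infty$. By Chebyshev's inequality, $\Pr(b\notin\mathcal E)\le2M^2/\min n_\bj\to0$.

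Given an estimator $\tilde f$ with latency $\tau$, let $\tilde b(t)$ be the projection of $(\tilde f_\om(t)/u_*(t))_{\om\in\Om'}$ onto $\mathcal E$. Since $u_*\to1$ uniformly on $[0,M\tau]$,
\[
R_\eps(\tilde f)\ge(1-o(1))\int_0^{(M-1)\tau}\EE\big[|\tilde b(t)-b|^2\,\II(b\in\mathcal E)\big]\,dt .
\]
Both $|\tilde b(t)|^2$ and $(\EE|b|^4)^{1/2}$ are at most $CM^2\Phi(\zeta)$. By the Cauchy-Schwarz inequality, removing the indicator changes the integral by $o(\Dlat)$.

By \eqref{gfacts}, the Fisher information about $b_\om$ up to a time $t\le M\tau$ is $\eps^{-2}\|g*u_*\|^2_{[0,t]}=(1+o(1))J(t)$, uniformly in $t$. Bounding the error by the Gaussian posterior variance, we get
\[
\EE|\tilde b(t)-b|^2\ge\big(1-1/M-o(1)\big)\sum_{\om\in\Om'}\frac{v_\om}{1+v_\om J(t+\tau)} .
\]
Apply \eqref{band}, let $\eps\to0$, and then let $M\to\infty$. \hfill$\Box$

\medskip\noindent{\bf The proof of Proposition~\ref{prop}.}
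Put $T=(2/b)\log(1/\eps)$ and $S=T+\tau$. Let $u(t)=\chi(t-S)\,{\rm Re}\,e^{p_0(t-S)}$, where $\chi$ is smooth, equals one on $(-\infty,0]$ and vanishes on $[1,\infty)$. Since $G(p_0)=0$, for $t\le S$ we have
\[
|(g*u)(t)|\le\Big|\int_t^\infty g(z)e^{p_0(t-z-S)}dz\Big|\le Ce^{-bS}.
\]
Hence $\|g*u\|_{[0,S)}\le C\eps$. Also, $\|u\|^2_{[T-1,T)}\ge ce^{-2b\tau}$.

Each derivative of $u$ has bounded $L^2$-norm and is supported in $[0,S+1]$. So the operator $\mathcal L$ of \eqref{lag3} satisfies $\|\mathcal L^nu\|\le C_nS^n$ for integers $n\ge0$, and H\"older's inequality gives $\|u\|_w\le CS^{s_3}$. Apply Lemma~\ref{lem:cube} to the single function $S^{-s_3}u$, placed at an index with $a_\om=1$. \hfill$\Box$

\subsection{Proof of the upper bounds for the risk.}

\noindent{\bf The proof of Lemma~\ref{lem:inv}.}
Let $D$ denote differentiation. By \eqref{gtrans}, Assumption A2 and the Paley-Wiener theorem, there is a finite signed measure $\mathfrak m$ on $[0,\infty)$ with Laplace transform $1/[(1+p)^rG(p)]$. Then $\mathfrak m*g=E_r$, where $E_r(t)=t^{r-1}e^{-t}/(r-1)!$. Define
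\[
\psi^\dagger(t)=\int\big((1-D)^r\psi\big)(t+z)\,\mathfrak m(dz),\qquad t\ge0 .
\]
This function vanishes for $t\ge T$, and Minkowski's inequality gives the norm bound. By Fubini's theorem and integration by parts,
\[
\langle g*u,\psi^\dagger\rangle=\langle E_r*u,(1-D)^r\psi\rangle=\langle(1+D)^r(E_r*u),\psi\rangle=\langle u,\psi\rangle.
\]
This proves the lemma. \hfill$\Box$

\medskip\noindent{\bf The proof of Lemma~\ref{lem:app}.}
Write $h=h_k$. The kernel of $Q_k$ is bounded by $Ch^{-1}\II(|t-z|\le h)$, so these operators are uniformly bounded on $L^2$.

First take $u=e^{-t/2}p(t)$, where $p$ is a polynomial of degree less than $M$, and put $u^{[m]}=e^{-t/2}p^{(m)}$. Since $Q_k$ reproduces $e^{-t/2}$ times any polynomial of degree less than $m$, Taylor's formula for $p$ gives
\[
|u(t)-Q_ku(t)|\le Ch^{m-1}\int_{(t-h)\vee0}^{t+h}|u^{[m]}(z)|\,dz .
\]
Young's inequality and \eqref{bern} now yield
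\begin{gather*}
\|u-Q_ku\|\le C(Mh)^m\|u\|,\qquad\|u\|_{[t,\infty)}\le C(M/t)^m\|u\|,\\
\|u-Q_ku\|_{[t,\infty)}\le C(Mh^2/t)^{m/2}\|u\|\quad\mbox{for }t\ge2h .
\end{gather*}
Each left-hand side is thus at most $C[1\wedge(Mx)^{m/2}]\|u\|$, with $x=h$, $1/t$ and $h^2/t$, respectively.

A general $u$ with $\|u\|_w\le1$ is a sum of dyadic Laguerre blocks $u_i$, $i\ge0$, of the above form with $M=2^i$ and $\|u_i\|\le C2^{-i\sigma}$. Since $m/2>\sigma$, we have $\sum_i[1\wedge(2^ix)^{m/2}]2^{-i\sigma}\le Cx^\sigma$. This proves \eqref{app1}, because for $t<2h$ its second inequality follows from its first.

Finally, \eqref{lag1} gives $|\ph_l|\le1$ and $|\ph_l(t)-1|\le2\wedge(l+1)t\le2(l+1)^\eta t^\eta$. The Cauchy-Schwarz inequality yields \eqref{app2}. \hfill$\Box$

\medskip\noindent{\bf The proof of Theorem~\ref{th:up}.}
Let $f\in\mathcal B$. The functions $P_ku$ and $Q_ku$ can differ only if $h_k>\tau$, and then only on $[0,h_k)$, where $P_ku=0$. By Lemma~\ref{lem:app},
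\begin{equation}\label{Pk}
\|u-P_ku\|\le C\big[h_k^\sigma+h_k^{1/2}\,\II(h_k>\tau)\big]\|u\|_w .
\end{equation}
We also have $a_\om^2\ge2^{j_1+j_2}$ and $\sigma>1/2$. Hence the three truncations in \eqref{fhat}, in $\om$, $k$ and $t$, cause a squared error of at most $C\eps^2$. Put
\[
E_{k,\om}=\big(\EE\|\tilde d_{k,\om}-d_{k,\om}\|^2_{[0,\eps^{-2}]}\big)^{1/2}.
\]
By Minkowski's inequality, it suffices to show that
\begin{equation}\label{main}
\sum_{\om\in\Om(\eps)}\Big(\sum_{k=0}^{\bar k}E_{k,\om}\Big)^2\le C\Delta(\eps_*,\tau).
\end{equation}
In the rest of this proof, $\rho$, $\delta_\om$, $L_\om$, $k_\om$, $t_{k,\om}$, $\bar\tau$ and $\zeta$ are computed with $\eps_*$ in place of $\eps$. Under rule (T) they serve only for the analysis.

\smallskip\noindent{\bf Step 1: a bound common to both rules.}
We claim that
\begin{equation}\label{oracle}
E_{k,\om}\le C\eps_*h_k^{-r-1/2}\,t_{k,\om}^{1/2}+3\|d_{k,\om}\|_{[t_{k,\om},\infty)}+C\eps^{\nu^2/8}h_k^{-r-1/2}.
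\end{equation}
For rule (L) this follows from \eqref{var}. For rule (T), drop the indices and write $X=\widehat d(t)-d(t)$. Considering the cases $|X|\le\lambda_k$ and $|X|>\lambda_k$ separately gives
\[
|\tilde d(t)-d(t)|\le3\big(|d(t)|\wedge\lambda_k\big)+3|X|\,\II(|X|>\lambda_k).
\]
By \eqref{var}, the Cauchy-Schwarz inequality and the Gaussian tail bound, $\EE X^2\II(|X|>\lambda_k)\le C\eps^{2+\nu^2/4}h_k^{-2r-1}$. This proves \eqref{oracle}. Since $\#\Om(\eps)\le\eps^{-3}$, the last term of \eqref{oracle} contributes at most $C\eps^{-3}\eps^{\nu^2/4-4r-2}=C\eps^2$ to \eqref{main}.

\smallskip\noindent{\bf Step 2: the bias.}
We show that
\begin{equation}\label{bias}
\sum_k\|d_{k,\om}\|_{[t_{k,\om},\infty)}\le C\delta_\om\|f_\om\|_w .
\end{equation}
If $\delta_\om>1$, this follows from \eqref{Pk}. Let $\delta_\om\le1$. We have $h_{k_\om}^\sigma\le\delta_\om$, and $h_{k_\om}>\tau$ implies $h_{k_\om}\le\delta_\om^2$. So \eqref{Pk} gives the required bound for the sum over $k>k_\om$.

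For $k\le k_\om$ and $t\ge t_{k,\om}\ge2h_k$, we have $d_{k,\om}(t)=(Q_k-Q_{k-1})f_\om(t)$, with $Q_{-1}=0$. By \eqref{app1} and \eqref{tk},
\[
\|d_{k,\om}\|_{[t_{k,\om},\infty)}\le C\Big(\frac{h_k^2}{t_{k,\om}}\Big)^{\sigma}\|f_\om\|_w
\le C\delta_\om\big[(L_\om h_k)\wedge(L_\om h_k)^{-1/2}\big]^\sigma\|f_\om\|_w .
\]
Summing two geometric series gives \eqref{bias}. The bias therefore contributes at most $CA^2\rho^2$ to \eqref{main}.

\smallskip\noindent{\bf Step 3: the variance.}
Only the indices with $\delta_\om\le1$ matter. Since $L_\om h_k\le2^{k_\om-k}$ and $r>3/4$,
\[
\sum_{k\le k_\om}h_k^{-r-1/2}t_{k,\om}^{1/2}\le Ch_{k_\om}^{-r}\sum_{i\ge0}2^{-i(r-3/4)}\le C\big[L_\om^r+(\tau\vee\delta_\om^2)^{-r}\big].
\]
The contribution to \eqref{main} is thus at most
\[
C\eps_*^2V(\rho)+C\eps_*^2\sum_\om(\tau\vee\delta_\om^2)^{-2r}.
\]
By Lemma~\ref{lem:count}, the first term is at most $C\Doff(\eps_*)$. For the second, note that $\delta_\om^2\ge\bar\tau a_\om^2/x_\zeta^2$. Also, either $\tau\ge\bar\tau$, or $\zeta=1$ and $x_\zeta=1\le a_\om$. In both cases $\tau\vee\delta_\om^2\ge\bar\tau\,[1\vee(a_\om/x_\zeta)]^2$. By \eqref{count}, the second term is at most $C\bar\tau\zeta N(x_\zeta)\le C\Dlat(\eps_*,\tau)$.

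This proves \eqref{main}. Rule (L) and Theorem~\ref{th:low}(i) give the order of $R^*$. \hfill$\Box$

\medskip\noindent{\bf The proof of Corollary~\ref{cor}.}
Since $\alpha^*<2/(2r+1)$, at $\tau=\tau^*$ we have $\bar\tau=\tau^*$ and $\log(e/\zeta)\asymp\log(1/\eps)$. Substituting each of the three values of $\tau^*$ gives
\[
\Dlat(\eps,\tau^*)\asymp(\tau^*)^{-\frac{4rs-1}{2s+1}}\Phi(\eps^2)\asymp\Doff(\eps).
\]
For $\eps^{2/(2r+1)}\le\tau\le K\tau\le1$, inequalities \eqref{phi} give
\begin{equation}\label{mono}
K^{-2r}\le\Dlat(\eps,K\tau)/\Dlat(\eps,\tau)\le CK^{-1/3}.
\end{equation}
Hence $\Dlat(\eps,\tau)/\Doff(\eps)$ is bounded if $\tau^*=O(\tau)$, and tends to infinity along any sequence with $\tau/\tau^*\to0$. It remains to apply Theorem~\ref{th:up} and to note that $\Dlat(\eps,0)=\eps^{2/(2r+1)}$. \hfill$\Box$

\medskip\noindent{\bf The proof of Theorem~\ref{th:sharp}.}
Here $\zeta=\eps^2\tau^{-2r-1}$ and $\PP\asymp\tau\Phi(\zeta)$. Let $K=H/\tau=\log^2(1/\tau)$. Under either rule, $(\eps_*/\eps)^2=O(K^{1/2})$. All bounds below are uniform over $f\in\mathcal B$.

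\smallskip\noindent{\bf Step 1: late times and fine details.}
By Theorem~\ref{th:up}, the risk on $[H,\infty)$ is at most $C\Doff(\eps_*)+C\Dlat(\eps_*,H)$. With $\theta=(\eps_*/\eps)^2K^{-2r-1}=O(K^{-5/2})$, inequality \eqref{phi} gives
\[
\Dlat(\eps_*,H)=H\Phi(\theta\zeta)=O(K^{-1/9})\,\tau\Phi(\zeta)=o(\PP).
\]
On $[0,H)$, put $z_\om=\EE Z_\om$ and $e_\om=\EE\,\widehat e_\om$. Then
\[
Q_{\bar k}f_\om=z_\om+e_\om+\sum_{k=k_\tau+1}^{\bar k}d_{k,\om}.
\]
The truncations in $\om$ and $k$ again cost $C\eps^2$. By \eqref{main} with $\tau=1$, the last sum is estimated with total risk at most $C\Doff(\eps_*)$. It remains to treat $e_\om$ and $z_\om$.

\smallskip\noindent{\bf Step 2: the terms $e_\om$.}
By \eqref{app2}, $|f_\om-f_\om(0)|\le CH^\eta\|f_\om\|_w$ on $[0,2H]$. By \eqref{gfacts}, it follows that $|(g*f_\om)(y)-f_\om(0)\Gamma(y)|\le CH^\eta\|f_\om\|_w|\Gamma(y)|$ on this interval. Moreover, $Q_k$ reproduces $\ph_0$, and $\int|\psi_{k,t}|\le C$. Hence, for $t<H$,
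\begin{equation}\label{flat}
|z_\om(t)-f_\om(0)|+|e_\om(t)|\le CH^\eta\|f_\om\|_w .
\end{equation}
Let $x=H^{\eta/2}x_\zeta$, so that $t_\om=H\,\II(a_\om\le x)$. The argument for \eqref{oracle}, followed by \eqref{count}, gives
\begin{align*}
\sum_{\om\in\Om(\eps)}\EE\|\tilde e_\om-e_\om\|^2_{[0,H)}
&\le CH\big[(\eps_*/\eps)^2\zeta N(x)+H^{2\eta}x^{-2}\big]+C\eps^2\\
&=O\big(K^{3/2}H^{\eta/(2s)}\big)\,\tau\Phi(\zeta)+C\eps^2=o(\PP)+C\eps^2 .
\end{align*}

\smallskip\noindent{\bf Step 3: the main term.}
For $\om\in\Om_\bj$, put $v_\om=\Lambda n_\bj^{-1}\sum_{\om'\in\Om_\bj}\|f_{\om'}\|_w^2$. This sequence is admissible and does not depend on $t$. By \eqref{app2} and \eqref{flat}, the average of $z_{\om'}^2(t)$ over the block is at most $(1+o(1))v_\om$.

Write $J_0$ and $J$ for the values of these functions at $t+\tau$. Uniformly in $t<H$, we have $J_0=(1+o(1))J$ and $J\ge c/\zeta\to\infty$. There are at most $C\log^2J$ blocks with $2^{j_1+j_2}\le J_0$, and we apply \eqref{js} to each. On the other blocks $Z_\om^{\rm JS}=0$ and $a_\om^2>J_0$, so their total error is at most $C/J$. Therefore
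\[
\sum_\om\EE\big(Z^{\rm JS}_\om(t)-z_\om(t)\big)^2\le(1+o(1))\sum_\om\frac{v_\om}{1+v_\om J(t+\tau)}+C\,\frac{\log^2J(t+\tau)}{J(t+\tau)} .
\]
The integral over $t<H$ is at most $(1+o(1))\PP+C\tau\zeta\log^2(1/\zeta)=(1+o(1))\PP$. Minkowski's inequality now proves \eqref{sharp}.

If $\tau=o(\tau^*)$, then $\Doff(\eps)=o(\PP)$ by \eqref{mono}. Rule (L) and Theorem~\ref{th:low}(ii) then give (i). In case (ii), the ratio $\tau^*/\tau$ grows at least as fast as a power of $1/\eps$. So $\Doff(\eps_*)=o(\PP)$ under rule (T) as well. \hfill$\Box$

\section{Background on Laguerre functions, Volterra equations and shrinkage.}

The Laguerre functions are $\ph_l(t)=e^{-t/2}\ell_l(t)$, where $\ell_l$ is the Laguerre polynomial of degree $l$. They form an orthonormal basis of $L^2[0,\infty)$ and satisfy the following relations (see Szeg\H{o} (1975), Sections 5.1 and 7.21):
\begin{gather}
\ph_l(0)=1,\qquad|\ph_l|\le1,\qquad\ell_l'=-\sum_{i<l}\ell_i,\label{lag1}\\
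\ph_0*\ph_l=\ph_l-\ph_{l+1},\qquad t\ph_l=(2l+1)\ph_l-(l+1)\ph_{l+1}-l\ph_{l-1},\label{lag2}\\
\mathcal L\ph_l=(l+1/2)\ph_l,\qquad\mbox{where }\ \mathcal Lu=-(tu')'+tu/4 .\label{lag3}
\end{gather}
If $u$ is smooth on $[0,\infty)$ and has bounded support, then $\langle\mathcal Lu,\ph_l\rangle=\langle u,\mathcal L\ph_l\rangle$, because the factor $t$ removes the boundary terms. The $m$-th derivatives of the polynomials $\ell_l$, $l\ge m$, are orthogonal for the weight $t^me^{-t}$, with squared norms $l!/(l-m)!$.

Let $u=e^{-t/2}p$ with $\deg p<M$, and let $u^{[m]}=e^{-t/2}p^{(m)}$. Then \eqref{lag1}, the orthogonality just stated, and \eqref{lag2} give, in turn,
\begin{equation}\label{bern}
\|u^{[m]}\|\le M^m\|u\|,\qquad\|t^{m/2}u^{[m]}\|\le M^{m/2}\|u\|,\qquad\|t^mu\|\le CM^m\|u\| .
\end{equation}

Under Assumption A1, the intermediate derivatives of $g$ are integrable, and $g^{(r-1)}$ is bounded and continuous. Integration by parts gives
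\begin{equation}\label{gtrans}
(1+p)^rG(p)=B_r+\int_0^\infty e^{-pt}\big((1+D)^rg\big)(t)\,dt,\qquad{\rm Re}\,p\ge0 .
\end{equation}
This identity and Taylor's formula imply
\begin{equation}\label{gfacts}
|G(iy)|\le C(1+|y|)^{-r},\qquad|g(t)|\le Ct^{r-1},\qquad g(t)\sim\frac{B_rt^{r-1}}{(r-1)!}\ \mbox{ as }t\to0 .
\end{equation}
We use the Paley-Wiener theorem in the following form (Gripenberg {\it et al.} (1990), Theorem 2.4.1). If $F$ is the Laplace transform of a function in $L^1[0,\infty)$ and $1+F(p)\ne0$ for ${\rm Re}\,p\ge0$, then $1/(1+F)-1$ is also the Laplace transform of a function in $L^1[0,\infty)$.

Finally, let $X$ be a normal vector in $\mathbb R^n$, $n\ge3$, with mean $z$ and independent coordinates of variance $v$. Stein's formula for the risk (see Tsybakov (2009), Chapter 3) and Jensen's inequality give
\begin{equation}\label{js}
\EE\Big|\Big(1-\frac{(n-2)v}{|X|^2}\Big)X-z\Big|^2=nv-(n-2)^2v^2\,\EE|X|^{-2}\le\frac{nv|z|^2}{nv+|z|^2}+4v .
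\end{equation}

\end{document}
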